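# A short proof of the accuracy of localized gamblets in implicit schemes for hyperbolic and parabolic PDEs with rough coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each step of an implicit scheme for a wave or heat equation requires an elliptic solve. Owhadi and Zhang showed that, for $L^\infty$ coefficients, localized gamblets perform these solves in near-linear complexity, uniformly in the time step, and they bounded the resulting error of the scheme. We give a short, self-contained proof of this result, including the analysis of the multilevel solver. Exponential decay is obtained from one cutoff and one orthogonality relation, and the solver is treated as a sum of orthogonal projections. The argument controls the relative error in energy norm, which gives the estimate for the wave equation under a weaker hypothesis than the original one.

## 1 Introduction

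The stability of implicit time stepping is paid for with a linear system at every step, and rough coefficients make fast solvers for that system hard to analyze. Owhadi and Zhang [11] adapted the gamblets of [8] to such systems. Their main result has two parts.

1. The localized gamblet transform solves the system to a prescribed accuracy, with constants independent of the time step [11, Thms. 2.16–2.18]. At grid-size accuracy it takes $\mathcal O(N\ln^{3d}N)$ operations to set up and $\mathcal O(N\ln^{d+1}N)$ per solve.
2. The midpoint rule for the wave equation, run with this solver, stays within $\mathcal O(\Delta t^2)$ of the exact midpoint rule [11, Thm. 3.1].

Most of the difficulty lies in the first part, for which [11] refers to [8, 9] (see also the book [10]). We prove both parts and use no result from these works.

The existing analysis starts from the exponential decay of gamblets, for which there are two established methods. One iterates a Caccioppoli inequality for the energy outside a patch and then truncates, as in Målqvist and Peterseim [7] and in [8] (see [6] for a recent nonlinear version). The shorter one, due to Kornhuber, Peterseim and Yserentant [4, 5] and related to Demko's argument [1], builds a stable subspace decomposition and bounds the spectrum of an additive Schwarz operator. In [8, 9] the decay is then transferred to the matrices of the transform, the localization error is followed across scales, and the exact and localized linear systems are compared by matrix perturbation.

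We replace this chain by three orthogonality arguments.

- **Decay (Lemma 5.2).** If $e$ is the error of a compactly supported approximation of a gamblet, a corrected cutoff $w$ of $e$ satisfies $\langle e,w\rangle=\|e\|^2$. A step along $w$ therefore contracts the error. This needs no energies on annuli, truncation estimate, partition of unity or Schwarz operator.
- **Propagation (Lemma 5.3).** Each local solve is a best approximation, and the vector just constructed supplies a competitor. No decay estimate for a matrix is needed.
- **Accuracy (Subsection 5.4).** The exact and localized solvers are sums of orthogonal projections onto nearby subspaces. No stiffness matrices or inverses are compared.

Several ingredients are borrowed. Corrected cutoffs come from [7, 8], and the idea of proving decay by an iteration with slowly growing support comes from [1, 4, 5]. Bounding condition numbers with bubbles and Poincaré's inequality follows [8] and [2]. The error $\mathcal E_k$ and the use of a recursion for it are taken from [8, Sec. 4.10] and [9, Sec. 14.1]. The comparison of projections is classical [3]. The contribution here is the one-cutoff contraction and the direct route from it to the final estimates.

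Section 2 states the result for the solver. Sections 3 and 4 apply it to the wave and parabolic equations, and the proofs are in Section 5. Two auxiliary statements of [11] cannot hold as printed and are proved in corrected form. They are the tolerance for inexact patch solves (Remark 2.3) and the parabolic bound, which omits the initial datum (Section 4).

## 2 Gamblets

### 2.1 The PDE and its discretization

Let $\Omega\subset\mathbb R^d$ be a bounded domain. Let $a$ be a symmetric, uniformly elliptic matrix with entries in $L^\infty(\Omega)$, and let $0<\mu_{\min}\le\mu\le\mu_{\max}$. For $\zeta\in(0,\infty]$ we consider
$$\frac4{\zeta^2}\mu u-\operatorname{div}(a\nabla u)=g\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{2.1}$$
Its energy product is $\langle u,v\rangle=4\zeta^{-2}\int\mu uv+\int\nabla u^Ta\nabla v$, with norm $\|\cdot\|$. Orthogonal complements and projections refer to this product, while $|\cdot|$ is the Euclidean norm.

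As in [11], we use conforming nodal elements on a regular mesh of resolution $h$. These terms have their usual meaning. Elements have diameter at most $C_0h$, and boundary nodes lie on $\partial\Omega$ or within $C_0h$ of it. The numbers of nodes per element and of elements per node are bounded. On each element $E$ the shape functions include the constants and satisfy
$$\|v\|_{L^2(E)}^2\asymp h^d\sum_{z\in E}v(z)^2,\qquad \|\nabla v\|_{L^2(E)}^2\asymp h^{d-2}\sum_{z,z'\in E}\big(v(z)-v(z')\big)^2, \tag{2.2}$$
where $z,z'$ run over the nodes of $E$.

We identify a finite element function $v$ with the vector $x\in\mathbb R^N$ of its scaled interior values $x_z=h^{d/2}v(z)$, and we set $x_z=0$ at boundary nodes. The scaling gives the basis functions $\varphi_z$ an $L^2$ norm of order one and does not affect the computed solutions. Write $z\sim z'$ for nodes of a common element. Then $|x|\asymp\|v\|_{L^2}$ and
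$$\|x\|^2\asymp\zeta^{-2}|x|^2+h^{-2}\sum_{z\sim z'}(x_z-x_{z'})^2. \tag{2.3}$$
With $M_{zz'}=\int\mu\varphi_z\varphi_{z'}$ and $K_{zz'}=\int\nabla\varphi_z^Ta\nabla\varphi_{z'}$, the discrete problem is
$$Au=b,\qquad A=4\zeta^{-2}M+K,\qquad b_z=\int g\varphi_z .$$

### 2.2 The hierarchy of measurements

Let $H,\delta\in(0,1)$ and $h=H^r$. For $1\le k\le r$, let $(\tau_i^{(k)})_{i\in\mathcal I_k}$ be nested partitions of $\Omega$. The cells of level $k$ have equal volume. Each lies in a ball of radius $H^k$ and contains a ball of radius $\delta H^k$, so $|\mathcal I_k|\le CH^{-kd}$. Each cell of level $r$ contains exactly one interior node. Hence all cells of level $k$ contain the same number $m_k$ of interior nodes.

Throughout, $C\ge1$ and the constants in $\asymp$ depend only on $d$, $\Omega$, $\delta$, the mesh constants and the bounds on $a$ and $\mu$. They are independent of $h$, $H$, $k$ and $\zeta$.

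The measurements of level $k$ are
$$(\Pi_kx)_i=m_k^{-1/2}\sum_{z\in\tau_i^{(k)}}x_z,\qquad \Pi_0=0 .$$
For $k\ge1$ the rows of $\Pi_k$ are orthonormal in the Euclidean product. Moreover $\Pi_r=I$ and $\Pi_k=\pi_k\Pi_{k+1}$, where $\pi_k$ takes normalized sums over the children of each cell and $\pi_k\pi_k^T=I$.

Let the rows of $W_{k+1}$ be a Euclidean orthonormal basis of $\operatorname{Ker}\pi_k$, each row being supported on the children of one cell, called its parent. Set $W_1=I$.

The parameter $\zeta$ will enter only through
$$\omega_k=\zeta^{-1}+H^{-k}\quad(0\le k\le r),\qquad\text{for which}\qquad 1\le\omega_{k-1}\le\omega_k\le H^{-1}\omega_{k-1}.$$

### 2.3 $\zeta$-Gamblets and the multiresolution decomposition

Let $\mathfrak V_k=(\operatorname{Ker}\Pi_k)^\perp$. The map $\Pi_k:\mathfrak V_k\to\mathbb R^{\mathcal I_k}$ is bijective. We call its inverse $\Psi_k$, and the *gamblets* are the columns $\psi_i^{(k)}=\Psi_k\mathbf e_i$. Thus $\Psi_k\Pi_k$ is the orthogonal projection onto $\mathfrak V_k$, and
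$$\|x\|^2=\|\Psi_ky\|^2+\|x-\Psi_ky\|^2\qquad\text{whenever }\Pi_kx=y. \tag{2.4}$$
So gamblets minimize the energy for given measurements, as in [11].

The spaces $\mathfrak V_k$ increase from $\mathfrak V_0=\{0\}$ to $\mathfrak V_r=\mathbb R^N$. The orthogonal complement of $\mathfrak V_{k-1}$ in $\mathfrak V_k$ is $\mathfrak V_k\cap\operatorname{Ker}\Pi_{k-1}$, which is the range of $\chi_k=\Psi_kW_k^T$. Let $Q_k$ be the orthogonal projection onto this *subband*. Then
$$u^{(k)}:=\Psi_k\Pi_ku=Q_1u+\dots+Q_ku,\qquad u^{(r)}=u .$$

### 2.4 Algorithms

For $i\in\mathcal I_k$, the patch $i^\rho$ is the set of cells of level $k$ at distance at most $\rho H^k$ from $\tau_i^{(k)}$. The following are Algorithms 3 and 4 of [11], with a tilde marking localized quantities.

**Algorithm 1 (localized transform).** Set $\tilde\Psi_r=I$ and $\tilde A_r=A$, and write $\tilde B_k=W_k\tilde A_kW_k^T$ and $\tilde\chi_k=\tilde\Psi_kW_k^T$. For $k=r-1,\dots,1$:

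1. For each $i\in\mathcal I_k$, solve $\tilde B_{k+1}y_i=-W_{k+1}\tilde A_{k+1}\pi_k^T\mathbf e_i$, keeping only the equations and unknowns whose parent is in $i^{\rho_k}$. The other entries of $y_i$ are zero.
2. Let $R_k$ have the columns $\pi_k^T\mathbf e_i+W_{k+1}^Ty_i$. Set $\tilde\Psi_k=\tilde\Psi_{k+1}R_k$ and $\tilde A_k=R_k^T\tilde A_{k+1}R_k$.

**Algorithm 2 (localized solve).** Set $b_r=b$ and $b_k=R_k^Tb_{k+1}$. Solve $\tilde B_kw_k=W_kb_k$ for $1\le k\le r$, and return $u^{\rm ap}=\sum_k\tilde\chi_kw_k$.

We also allow each patch system in step 1 to be solved with an error of at most $t_k$ in the norm $(y^T\tilde B_{k+1}y)^{1/2}$. The algorithm as written has $t_k=0$.

Three facts follow from the definitions.

**(A)** Since $\pi_kR_k=I$, we have $\Pi_k\tilde\Psi_k=I$. The matrices $\tilde A_k$ and $\tilde B_k$ are the energy Gram matrices of the columns of $\tilde\Psi_k$ and $\tilde\chi_k$.

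**(B)** The vectors $\pi_k^T\mathbf e_i+W_{k+1}^Ty$ available in step 1 are exactly the vectors $c$ that satisfy $\pi_kc=\mathbf e_i$ and are supported on the children of $i^{\rho_k}$. The patch system is the normal equation for minimizing $\|\tilde\Psi_{k+1}c\|$ over them.

**(C)** Since $W_kb_k=\tilde\chi_k^TAu$, we have $\tilde\chi_kw_k=\tilde Q_ku$, where $\tilde Q_k$ is the orthogonal projection onto the range of $\tilde\chi_k$. An error in $w_k$ affects only this term, and its $\tilde B_k$-norm equals the energy norm of the change.

### 2.5 Accuracy and complexity of the fast transform

Write $\tilde u^{(k)}=\tilde Q_1u+\dots+\tilde Q_ku$.

**Theorem 2.1.** *There is a constant $C_*$, with the same dependencies as $C$, such that the following holds. Let $\zeta\in(0,\infty]$ and $\varepsilon\in(0,1)$, and suppose that for $1\le k<r$*
$$\rho_k\ge C_*\Big(k+k\ln\frac1H+\ln\frac1\varepsilon\Big),\qquad t_k\le C_*^{-k}H^{kd/2}\varepsilon . \tag{2.5}$$

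1. *The spectrum of $\tilde A_k$ lies in $[C^{-1}\omega_0^2,C\omega_k^2]$, and that of $\tilde B_k$ lies in $[C^{-1}\omega_{k-1}^2,C\omega_k^2]$. In particular $\operatorname{Cond}(\tilde B_k)\le CH^{-2}$, including for $\tilde B_1=\tilde A_1$. The columns of $\tilde\chi_1,\dots,\tilde\chi_r$ form a basis of $\mathbb R^N$.*

2. *For all $u$ and $1\le k\le r$,*
$$\|Q_ku-\tilde Q_ku\|\le4^{-k}\varepsilon\|u\|,\qquad \|u^{(k)}-\tilde u^{(k)}\|\le\frac\varepsilon3\|u\| .$$
*If $g\in L^2(\Omega)$, then $\|u-\tilde u^{(k)}\|\le C(H^k+\varepsilon)\|g\|_{L^2}$.*

3. *If the systems of Algorithm 2 are solved exactly, or with errors whose $\tilde B_k$-norms sum to at most $\varepsilon\|u\|/2$, then*
$$\|u-u^{\rm ap}\|\le\varepsilon\|u\|. \tag{2.6}$$

4. *Fix $H$, take the smallest radii in (2.5), and let $L=\ln\max(2/\varepsilon,N^{1/d})$. Algorithm 1 takes $\mathcal O(NL^{3d})$ operations, and Algorithm 2 reaches (2.6) in $\mathcal O(NL^d\ln(2/\varepsilon))$ operations.*

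The proof occupies Subsections 5.1–5.4.

**Remark 2.2.** The radii in (2.5) are those of [11], because $k+k\ln\frac1H=\big(1+\frac1{\ln(1/H)}\big)\ln\frac1{H^k}$. Dividing $\varepsilon$ by a constant amounts to enlarging $C_*$. Since $\|u\|\le C\|g\|_{H^{-1}}$ and $4^{-k}\le1/(2k^2)$, item 2 therefore contains the $H^{-1}$ bounds of [11, Thm. 2.17]. By (C), the subband tolerance $\varepsilon\|g\|_{H^{-1}}/(2r)$ of [11, Thm. 2.18] adds at most that amount to each subband error, so the total error remains at most $\varepsilon\|g\|_{H^{-1}}$.

**Remark 2.3.** For inexact patch solves with the matrix $\tilde B_k$, the tolerance printed in [11] is $C^{-1}H^{3-k+kd/2}\varepsilon/k^2$. This is too large, which is why $t_k$ differs from it.

To see this, take dyadic partitions of the unit square, $\zeta=\infty$, and patches that cover $\Omega$. Solve all systems exactly, except that one vector in the range of $\chi_r$, of norm $t=C^{-1}H^3\varepsilon/r^2$, is added to every gamblet of level $r-1$. Then
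$$\|\tilde\Psi_{r-1}y\|^2=\|\Psi_{r-1}y\|^2+t^2\Big(\sum_iy_i\Big)^2 .$$
The last term is fixed by the measurements of any coarser level, so it survives the later minimizations. Hence
$$\tilde A_1=\Psi_1^TA\Psi_1+4^{r-2}t^2\,\mathbf 1\mathbf 1^T .$$
The first matrix is bounded by (5.1) below. So $\operatorname{Cond}(\tilde A_1)\to\infty$ as $r\to\infty$, contrary to [11, Thm. 2.16]. The correction does not affect the complexity, since item 4 holds even with $t_k=0$.

## 3 The wave PDE with rough coefficients

### 3.1 The midpoint rule

Consider $\mu\partial_t^2u-\operatorname{div}(a\nabla u)=g$ on $\Omega\times[0,T]$ with zero boundary values. The initial position $u_0$ lies in the finite element space, and the initial velocity is $v_0\in L^2(\Omega)$. Let $\Delta t\le\min(1,T)$, and let $f_n$ be the load vector of $g(\cdot,n\Delta t)$. As in [11], the sampled values of $g$ are understood to be bounded by its $L^\infty$ norm in time.

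Starting from $q_0=u_0$ and $(p_0)_z=\int\mu v_0\varphi_z$, the midpoint rule is
$$\begin{aligned}\Big(M+\frac{\Delta t^2}4K\Big)q_{n+1}&=\Big(M-\frac{\Delta t^2}4K\Big)q_n+\Delta t\,p_n+\frac{\Delta t^2}2f_{n+1/2},\\ p_{n+1}&=p_n-\frac{\Delta t}2K(q_n+q_{n+1})+\Delta t\,f_{n+1/2}.\end{aligned} \tag{3.1}$$
The discrete position $u_n$ and velocity $v_n$ are the functions with coefficients $q_n$ and $M^{-1}p_n$.

### 3.2 The midpoint rule with localized gamblets

Algorithm 5 of [11] solves the first line of (3.1) by Algorithms 1 and 2, with $\zeta=\Delta t$, and evaluates the second line exactly. We take the solver parameters as in Theorem 2.1, so that (2.6) holds, and we mark the output by the superscript ap.

**Theorem 3.1.** *Let $\mathcal D=\|u_0\|_{H^1_0}+\|v_0\|_{L^2}+T\|g\|_{L^\infty(0,T;L^2)}$. If $\varepsilon\le C^{-1}h\Delta t/T$, then for $n\Delta t\le T$*
$$\|u_n-u_n^{\rm ap}\|_{H^1_0}+\|v_n-v_n^{\rm ap}\|_{L^2}\le C\,\frac{T\varepsilon}{h\Delta t}\,\mathcal D .$$
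*In particular, the error is at most $C\Delta t^2\mathcal D$ if $\varepsilon\le C^{-1}h\Delta t^3/T$.*

The proof is in Subsection 5.5. Since $\Delta t+h\le2$, this contains [11, Thm. 3.1], whose hypothesis is $\varepsilon\le C^{-1}h\Delta t^3(\Delta t+h)/T$.

**Remark 3.2.** The relative bound (2.6) matters here. The estimates in [11, Sec. 7.1] use the $H^{-1}$ bound and end with the factor $T\varepsilon(\Delta t+h)/(h\Delta t)^2$. They cover the whole stated range of $\varepsilon$ only when $\Delta t\asymp h$.

For the same reason we stop inexact subband solves by a relative criterion. If the tolerance $\varepsilon(b^TK^{-1}b)^{1/2}/(2r)$ is used instead, then $A\le C\Delta t^{-2}K$ gives (2.6) with $C\varepsilon/\Delta t$ in place of $\varepsilon$. Our proof then gives the $\Delta t^2$ bound for $\varepsilon\le C^{-1}h\Delta t^4/T$.

## 4 The parabolic PDE with rough coefficients

For $\mu\partial_tu-\operatorname{div}(a\nabla u)=g$, the implicit Euler scheme is
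$$(M+\Delta tK)q_{n+1}=Mq_n+\Delta t\,f_{n+1},\qquad q_0=u_0 .$$
Let $u_n^{\rm ap}$ be obtained by solving each step with the solver of Theorem 2.1, with $\zeta=2\sqrt{\Delta t}$.

**Theorem 4.1.** *If $\varepsilon\le C^{-1}\Delta t$, then for $n\Delta t\le T$*
$$\|u_n-u_n^{\rm ap}\|_{H^1_0}\le C\varepsilon\Big(\frac T{\Delta t}\|u_0\|+\Big(\frac T{\Delta t}\Big)^2\|g\|_{L^\infty(0,T;H^{-1})}\Big).$$

The proof is in Subsection 5.6. By Remark 2.2, the choice $\varepsilon=\Delta t^3$ of [11] is covered after enlarging $C_*$. For $u_0=0$ this is [11, Thm. 4.1]. A term in $u_0$ is needed in general, since otherwise the localized scheme would be exact whenever $g=0$.

## 5 Appendix

### 5.1 Three finite element inequalities

**Lemma 5.1.**

*(a) For $0\le k\le r$ and all $x$, we have $|x|\le|\Pi_kx|+C\omega_k^{-1}\|x\|$.*

*(b) For $1\le k\le r$ there is a matrix $P_k$ whose $i$th column is supported on the nodes of $\tau_i^{(k)}$, with $\Pi_kP_k=I$ and $\|P_ky\|\le C\omega_k|y|$.*

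*(c) If $\eta:\mathbb R^d\to[0,1]$ is $H^{-k}$-Lipschitz, the nodewise product satisfies $\|\eta x\|\le C(\|x\|+\omega_k|x|)$.*

*Proof.* (a) We must bound $x'=x-\Pi_k^T\Pi_kx$. Since $\zeta^{-1}|x'|\le\zeta^{-1}|x|\le C\|x\|$, it suffices to show that $|x'|\le CH^k\|x\|$. For $k=0$ this is Friedrichs' inequality.

For $k\ge1$, the vector $x'$ is $x$ minus its cell averages. Let $v$ be the function represented by $x$, extended by zero. The elements meeting $\tau_i^{(k)}$ lie in a ball $U_i$ of radius $(1+C_0)H^k$. Let $\bar v_i$ be the mean of $v$ on $U_i$. By (2.2) and Poincaré's inequality on a ball,
$$\sum_{z\in\tau_i^{(k)}}(x'_z)^2\le h^d\sum_{z\in\tau_i^{(k)}}(v(z)-\bar v_i)^2\le C\|v-\bar v_i\|_{L^2(U_i)}^2\le CH^{2k}\|\nabla v\|_{L^2(U_i)}^2 .$$
The $U_i$ have bounded overlap, because they contain disjoint balls of radius $\delta H^k$. Summing over $i$ gives the claim.

(b) Let $c_i$ be the center of the ball of radius $\delta H^k$ inside $\tau_i^{(k)}$, and set $\beta_i(s)=(\delta H^k-|s-c_i|)_+$. Let $\xi_i$ equal $\beta_i+2h$ at the interior nodes in $\tau_i^{(k)}$, and zero at all other nodes.

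At every node, $\xi_i$ is within $Ch$ of the 1-Lipschitz function $\beta_i$. Its differences across neighboring nodes are therefore at most $Ch$. It has $m_k$ nonzero entries, each at most $3H^k$, so (2.3) gives $\|\xi_i\|\le Cm_k^{1/2}H^k\omega_k$.

On each finest cell in $\tau_i^{(k)}$, the value of $\xi_i$ at the node dominates $\beta_i$. These cells have equal volume, so
$$(\Pi_k\xi_i)_i\ge\frac{m_k^{1/2}}{|\tau_i^{(k)}|}\int\beta_i\ge C^{-1}m_k^{1/2}H^k .$$
Take the vectors $\xi_i/(\Pi_k\xi_i)_i$ as the columns of $P_k$. Each has norm at most $C\omega_k$, and only boundedly many are nonzero on any element. This proves (b).

(c) Insert $|(\eta x)_z-(\eta x)_{z'}|\le|x_z-x_{z'}|+C_0hH^{-k}|x_{z'}|$ into (2.3). ∎

By (2.4) and (b),
$$\|\Psi_ky\|\le\|P_ky\|\le C\omega_k|y| . \tag{5.1}$$

### 5.2 Exponential decay

**Lemma 5.2.** *For $i\in\mathcal I_k$ and $\rho\ge0$, there is a vector $x$ supported in the patch $i^\rho$ such that $\Pi_kx=\mathbf e_i$ and $\|\psi_i^{(k)}-x\|\le C\omega_k\exp(-\rho/C)$.*

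*Proof.* Suppose that $x$ is supported in $i^n$ and $\Pi_kx=\mathbf e_i$. Then $e=\psi_i^{(k)}-x$ lies in $\operatorname{Ker}\Pi_k$.

Put $\ell=C_0+5$. Let $\eta:\mathbb R^d\to[0,1]$ be $H^{-k}$-Lipschitz, equal to 1 within distance $(n+\ell-1)H^k$ of $\tau_i^{(k)}$, and equal to 0 beyond distance $(n+\ell)H^k$. Cells have diameter at most $2H^k$. So $\eta=1$ on every cell that contains a node of the support of $x$ or a neighbor of such a node. Define
$$w=(I-P_k\Pi_k)(\eta e)\in\operatorname{Ker}\Pi_k .$$
Lemma 5.1 gives $\|w\|\le C(\|e\|+\omega_k|e|)\le C_1\|e\|$, where we take $C_1\ge2$. Since $P_k\Pi_k$ acts cell by cell, $w$ is supported in $i^{n+\ell}$, and $w=e$ on every cell on which $\eta=1$.

Now $e-w$ is orthogonal to $\psi_i^{(k)}$, because it lies in $\operatorname{Ker}\Pi_k$. It is also orthogonal to $x$, because it vanishes on every element on which $x$ is nonzero. Hence it is orthogonal to $e$, that is,
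$$\langle e,w\rangle=\|e\|^2 .$$
It follows that
$$\|e-C_1^{-2}w\|^2=(1-2C_1^{-2})\|e\|^2+C_1^{-4}\|w\|^2\le(1-C_1^{-2})\|e\|^2 .$$
So replacing $x$ by $x+C_1^{-2}w$ preserves the measurements, enlarges the patch radius by $\ell$, and contracts the error by a fixed factor.

Start from $x=P_k\mathbf e_i$ and $n=0$, where $\|e\|\le C\omega_k$ by (2.4), and repeat $\lfloor\rho/\ell\rfloor$ times. ∎

### 5.3 Propagation across scales

For a matrix $Z$ with columns in $\mathbb R^N$, let $\|Z\|_F^2=\sum_i\|Z\mathbf e_i\|^2$. This is the Frobenius norm of $A^{1/2}Z$. Thus $\|Zy\|\le\|Z\|_F|y|$ and $\|ZY\|_F\le\|Z\|_F|Y|$, where $|Y|$ is the spectral norm. Set
$$\mathcal E_k=\|\tilde\Psi_k-\Psi_k\|_F,\qquad\text{so that }\mathcal E_r=0 .$$

**Lemma 5.3.** *Let $\Lambda\ge1$. If $C_*$ in (2.5) is large enough, depending also on $\Lambda$, then $\mathcal E_k\le\Lambda^{-k}\varepsilon\omega_0$ for all $k$.*

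*Proof.* Fix $k<r$. Let the columns $x_i$ of $X$ be given by Lemma 5.2 with $\rho=\rho_k$. Since $|\mathcal I_k|\le CH^{-kd}$ and $\omega_k\le H^{-k}\omega_0$, we have for large $C_*$
$$\sigma_k:=\|X-\Psi_k\|_F+|\mathcal I_k|^{1/2}t_k\le CH^{-kd/2}\big(H^{-k}\omega_0\exp(-\rho_k/C)+t_k\big)\le\tfrac12\Lambda^{-k}\varepsilon\omega_0 .$$
In particular $\sigma_k\le\omega_k$, so $\|Xy\|\le C\omega_k|y|$ by (5.1). As $\Pi_kX=I$, Lemma 5.1(a) gives $|X|\le C_2$, with $C_2$ independent of $\Lambda$ and $C_*$.

All the competitors $\tilde\Psi_{k+1}c$ in (B) have level-$k$ measurements $\mathbf e_i$. By (2.4), the one of least energy is the one closest to $\psi_i^{(k)}$. The vector $c=\Pi_{k+1}x_i$ is admissible, and an inexact solve moves the result by at most $t_k$. Therefore
$$\mathcal E_k\le\|\tilde\Psi_{k+1}\Pi_{k+1}X-\Psi_k\|_F+|\mathcal I_k|^{1/2}t_k .$$
The orthogonal projection $\Psi_{k+1}\Pi_{k+1}$ fixes the columns of $\Psi_k$, so
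$$\tilde\Psi_{k+1}\Pi_{k+1}X-\Psi_k=(\tilde\Psi_{k+1}-\Psi_{k+1})\Pi_{k+1}X+\Psi_{k+1}\Pi_{k+1}(X-\Psi_k).$$
Hence $\mathcal E_k\le C_2\mathcal E_{k+1}+\sigma_k$. We may assume $\Lambda\ge2C_2$, and the claim follows by downward induction on $k$. ∎

### 5.4 Proof of Theorem 2.1

*Spectral bounds.* By (5.1) and Lemma 5.3, $\|\tilde\Psi_ky\|\le C\omega_k|y|$. This gives both upper bounds.

For the lower bounds, let $Z$ be $\Psi_k$ or $\tilde\Psi_k$. Since $\Pi_kZ=I$, we have $|y|\le|Zy|$ and $\Pi_{k-1}ZW_k^T=0$. Lemma 5.1(a), at levels $0$ and $k-1$, gives
$$\omega_0|y|\le C\|Zy\|,\qquad \omega_{k-1}|w|\le C_3\|ZW_k^Tw\|, \tag{5.2}$$
with $C_3\ge1$. These are the lower bounds.

*Accuracy.* Let $\theta=C_3\mathcal E_k/\omega_{k-1}$. By (5.2),
$$\|\chi_kw-\tilde\chi_kw\|\le\mathcal E_k|w|\le\theta\min\big(\|\chi_kw\|,\|\tilde\chi_kw\|\big).$$
So $(I-\tilde Q_k)Q_k$ and $(I-Q_k)\tilde Q_k$ have energy operator norm at most $\theta$. The adjoint of the first is $Q_k(I-\tilde Q_k)$, and
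$$Q_k-\tilde Q_k=Q_k(I-\tilde Q_k)-(I-Q_k)\tilde Q_k .$$
Taking $\Lambda=8C_3$ in Lemma 5.3, we obtain $\|Q_k-\tilde Q_k\|\le2\theta\le4^{-k}\varepsilon$.

Summing over levels gives the second bound of item 2 and, with (C), item 3. It also shows that $\sum_k\tilde Q_k$ is within $1/3$ of the identity, and hence onto. So the $N$ columns of $\tilde\chi_1,\dots,\tilde\chi_r$ form a basis.

Finally, $e=u-u^{(k)}$ lies in $\operatorname{Ker}\Pi_k$. By Lemma 5.1(a),
$$\|e\|^2=\langle u,e\rangle=\int ge\le CH^k\|g\|_{L^2}\|e\| .$$
Together with $\|u\|\le C\|g\|_{L^2}$, this gives the last bound of item 2.

*Complexity.* The $i$th column of $\tilde\Psi_k$ is supported within distance $\sum_{k\le j<r}(\rho_j+2)H^j=\mathcal O(LH^k)$ of $\tau_i^{(k)}$. Hence $R_k$, $\tilde A_k$ and $\tilde B_k$ have $\mathcal O(L^d)$ nonzero entries per row and column. The gamblets themselves are stored through the $R_k$.

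There are $\sum_k|\mathcal I_k|=\mathcal O(N)$ patch systems. Each has $\mathcal O(L^d)$ unknowns and is solved exactly in $\mathcal O(L^{3d})$ operations. The sparse matrix products cost less. This proves the bound for Algorithm 1.

In Algorithm 2, use conjugate gradients started from zero. By item 1, $\mathcal O(\ln(2/\varepsilon)+r-k)$ iterations bring the error at level $k$ below $2^{k-r-2}\varepsilon\|\tilde Q_ku\|$. These errors sum to at most $\varepsilon\|u\|/2$. Since $|\mathcal I_k|=\mathcal O(NH^{d(r-k)})$, the iterations cost $\mathcal O(NL^d\ln(2/\varepsilon))$ in total. Computing the $b_k$ and assembling $u^{\rm ap}$ from coarse to fine take one product with each $R_k^T$ and each $R_k$. ∎

### 5.5 Proof of Theorem 3.1

For $Y=(q,p)$, let $|Y|_*^2=q^TKq+p^TM^{-1}p$. This norm is equivalent to the $H_0^1\times L^2$ norm of the position and velocity, and $J(q,p)=(M^{-1}p,-Kq)$ is skew-adjoint for it. With $s=\Delta t/2$, the scheme (3.1) reads
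$$(I-sJ)Y_{n+1}=(I+sJ)Y_n+\Delta t\,(0,f_{n+1/2}).$$
The map $(I-sJ)^{-1}(I+sJ)$ is an isometry, and $(I-sJ)^{-1}$ has norm at most 1. So an exact step preserves distances. Since $|(0,f_{n+1/2})|_*\le C\|g\|_{L^\infty(0,T;L^2)}$, we also have $|Y_n|_*\le C\mathcal D$ for $n\Delta t\le T$.

Let $\hat Y=(\hat q,\hat p)$ be the result of one exact step from $Y_n^{\rm ap}$. By (3.1) and (2.6),
$$Y_{n+1}^{\rm ap}-\hat Y=(e,-sKe),\qquad\|e\|\le\varepsilon\|\hat q\| .$$
By (2.2) and Friedrichs' inequality, the eigenvalues of $M^{-1}K$ lie in $[C^{-1},Ch^{-2}]$. Since $M+s^2K=s^2A$ and $s\le1$,
$$\begin{aligned}|(e,-sKe)|_*^2&=e^T(K+s^2KM^{-1}K)e\le Ch^{-2}\,e^T(M+s^2K)e\\&\le Ch^{-2}\varepsilon^2\,\hat q^T(M+s^2K)\hat q\le\kappa^2|\hat Y|_*^2,\end{aligned}$$
where $\kappa=C\varepsilon/h$.

Let $d_n=|Y_n^{\rm ap}-Y_n|_*$. Then $|\hat Y-Y_{n+1}|_*=d_n$, and so
$$d_{n+1}\le d_n+\kappa(d_n+C\mathcal D),\qquad d_0=0 .$$
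The hypothesis on $\varepsilon$ ensures $n\kappa\le1$. Therefore
$$d_n\le\big((1+\kappa)^n-1\big)C\mathcal D\le2n\kappa\,C\mathcal D\le C\frac{T\varepsilon}{h\Delta t}\mathcal D .\qquad∎$$

### 5.6 Proof of Theorem 4.1

The exact step is $q_{n+1}=Sq_n+A^{-1}f_{n+1}$, with $S=(I+\Delta tM^{-1}K)^{-1}$. The operator $S$ is self-adjoint for the energy product, and $\|S\|\le(1+\Delta t/C)^{-1}\le(1+\varepsilon)^{-1}$. In particular,
$$\|q_n\|\le\|u_0\|+Cn\|g\|_{L^\infty(0,T;H^{-1})} .$$
For $d_n=\|q_n^{\rm ap}-q_n\|$, the bound (2.6) gives
$$d_{n+1}\le\|S\|d_n+\varepsilon\big(\|S\|d_n+\|q_{n+1}\|\big)\le d_n+\varepsilon\|q_{n+1}\| .$$
Summing over at most $T/\Delta t$ steps and using $\|\cdot\|_{H_0^1}\le C\|\cdot\|$ proves the theorem. ∎

## References

[1] S. Demko. Inverses of band matrices and local convergence of spline projections. *SIAM J. Numer. Anal.* 14 (1977), 616–619.

[2] M. Feischl and D. Peterseim. Sparse compression of expected solution operators. *SIAM J. Numer. Anal.* 58 (2020). arXiv:1807.01741.

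[3] T. Kato. *Perturbation Theory for Linear Operators.* Springer, 1966.

[4] R. Kornhuber, D. Peterseim and H. Yserentant. An analysis of a class of variational multiscale methods based on subspace decomposition. *Math. Comp.* 87 (2018). arXiv:1608.04081.

[5] R. Kornhuber and H. Yserentant. Numerical homogenization of elliptic multiscale problems by subspace decomposition. *Multiscale Model. Simul.* 14 (2016), 1017–1036.

[6] M. G. Larson and A. Persson. Energy and localization of nonlinear multiscale manifold methods. arXiv:2611.36640, 2026.

[7] A. Målqvist and D. Peterseim. Localization of elliptic multiscale problems. *Math. Comp.* 83 (2014), 2583–2603.

[8] H. Owhadi. Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games. *SIAM Rev.* 59 (2017). arXiv:1503.03467.

[9] H. Owhadi and C. Scovel. Universal scalable robust solvers from computational information games and fast eigenspace adapted multiresolution analysis. arXiv:1703.10761, 2017.

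[10] H. Owhadi and C. Scovel. *Operator-Adapted Wavelets, Fast Solvers, and Numerical Homogenization.* Cambridge University Press, 2019.

[11] H. Owhadi and L. Zhang. Gamblets for opening the complexity-bottleneck of implicit schemes for hyperbolic and parabolic ODEs/PDEs with rough coefficients. *J. Comput. Phys.* 347 (2017). arXiv:1606.07686. Statement numbers refer to the 2017 arXiv version.
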